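# A SHORT CONVERGENCE PROOF FOR LEAST SQUARES POLICY EVALUATION WITH LINEAR FUNCTION APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two simulation-based methods for approximating the discounted cost of a finite Markov chain, λ-LSPE and LSTD(λ). A theorem of Nedić and Bertsekas states that, for every $\lambda\in[0,1]$, both converge with probability 1 to the limit of TD(λ). We give a short proof from first principles. A single conditional expectation shows that each sum formed by the methods is its limiting rate times the number of terms, plus a bounded remainder, plus a sum of bounded orthogonal random variables. The convergence of both methods then follows path by path. The proof uses no ergodic theorem, mixing estimate, martingale convergence theorem, or result on stochastic approximation. It also covers periodic chains and the unit stepsize.

## 1. INTRODUCTION

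This paper concerns the evaluation of a fixed policy in discounted dynamic programming. The policy defines a Markov chain $i_0,i_1,\ldots$ on the states $1,\ldots,n$, with transition matrix $P=(p_{ij})$. Given transition costs $g(i,j)$ and a discount factor $\alpha\in(0,1)$, the aim is to approximate

$$J(i)=E\left[\sum_{t=0}^\infty \alpha^t g(i_t,i_{t+1})\;\Big|\;i_0=i\right]$$

by a linear combination of features, using one simulated trajectory.

The classical method for this purpose is TD(λ), introduced by Sutton [Sut88], whose limit was characterized by Tsitsiklis and Van Roy [TsV97]. Nedić and Bertsekas [NeB03] showed that two least squares methods have the same limit: their own λ-LSPE, and the LSTD(λ) method of Bradtke and Barto [BrB96] and Boyan [Boy02]. For the first they develop a convergence theorem for gradient methods with biased noise. For the second they estimate covariances of double sums. Both arguments draw on an analysis of the number of visits to each state.

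Later work offers other routes. Bertsekas, Borkar, and Nedić [BBN03] treat λ-LSPE with a constant stepsize along each sample path, but take the convergence of the simulated coefficients from [NeB03]. This convergence is the main difficulty, because for $\lambda>0$ each summand depends on the whole past. It has been approached in three further ways.

- *Concentration inequalities.* Tagorti and Scherrer [TaS14] obtain rates for LSTD(λ) by truncating the past and applying a blocking argument for mixing processes. Chandak, Borkar, and Dolhare [CBD21] obtain bounds for λ-LSPE, and recover its convergence for a restricted class of stepsizes, from a concentration inequality for Markov chains and lemmas of [NeB03].
- *Chains on general spaces.* Yu [Yu12] uses the theory of weak Feller chains, and also covers the harder off-policy case.
- *Ergodic theory.* The briefest treatment we know is that of Osogami [Oso19], who appeals to the pointwise ergodic theorem for a variant of LSTD(λ). Written out, this route needs Birkhoff's theorem on the space of trajectories, ergodicity of the shift, and a reduction to the stationary case. Alternatively, it needs a truncation, an ergodic theorem for blocks of states, and an interchange of limits.

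We replace these tools by two systems of $n$ linear equations and one conditional expectation, Eq. (4.3) below. That calculation identifies the limit and controls the fluctuations at once, for any initial distribution. The only limit theorem required is the strong law for bounded orthogonal variables, and we include its short proof. Even the convergence of the state frequencies is not assumed.

Several of the ideas are borrowed. Turning a sum into a martingale by adding a telescoping term is the method of Gordin [Gor69]. In the form of Poisson's equation it underlies the stochastic approximation theory of Benveniste, Métivier, and Priouret [BMP90], on which [TsV97] relies; see also Tadić [Tad01] for a related analysis of TD(λ). The contraction estimate of Lemma 4.2 is that of [TsV97], and the pathwise treatment of λ-LSPE follows the idea of [BBN03]. Our contribution is to use an explicit telescoping term, Eq. (4.2), to reduce the whole theorem to elementary steps, all of which are proved here.

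Sections 2 and 3 describe the methods and state the results, and Sections 4 and 5 contain the proofs. At the end of Section 5 we show that the same calculation gives a short proof of Yu's off-policy law of large numbers.

## 2. THE λ-LSPE METHOD

Vectors are columns, a prime indicates transposition, and functions on the states are identified with vectors in $\Re^n$. For a real function $h$ on pairs of states, we write

$$\bar h(i)=\sum_{j=1}^n p_{ij}h(i,j).$$

Let $\Phi$ be the $n\times K$ feature matrix, with rows $\phi(1)',\ldots,\phi(n)'$ and columns $\phi_1,\ldots,\phi_K$. The cost $J(i)$ is approximated by $\phi(i)'r$, where $r\in\Re^K$.

### 2.1 The Iteration

Fix $\lambda\in[0,1]$ and $\delta\ge0$, and put $\beta=\alpha\lambda$, so that $0\le\beta\le\alpha<1$. The initial state $i_0$ may have any distribution. From the trajectory we form

$$z_k=\sum_{m=0}^k\beta^{k-m}\phi(i_m),\qquad B_t=\delta I+\sum_{k=0}^t\phi(i_k)\phi(i_k)', \tag{2.1}$$

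$$A_t=\sum_{k=0}^t z_k\big(\alpha\phi(i_{k+1})-\phi(i_k)\big)',\qquad b_t=\sum_{k=0}^t z_k\,g(i_k,i_{k+1}). \tag{2.2}$$

Starting from any $r_0$, the λ-LSPE method with stepsizes $\gamma_t>0$ is

$$r_{t+1}=r_t+\gamma_tB_t^{-1}(A_tr_t+b_t). \tag{2.3}$$

If $B_t$ is singular, which requires $\delta=0$, then $r_{t+1}$ may be chosen in any way. We will see that, with probability 1, this happens only finitely often.

### 2.2 Convergence Properties

**Assumption 2.1:**

(a) The chain is irreducible. Its invariant distribution, which is positive, is denoted by $\pi$.

(b) The columns of $\Phi$ are linearly independent.

**Assumption 2.2:** We have $\sum_{t=0}^\infty\gamma_t=\infty$, and $\gamma_t\le1$ for all sufficiently large $t$.

These assumptions are weaker than those of [NeB03]. There it is required that $[P^t]_{ij}\to\pi(j)>0$ for all $i,j$, which implies Assumption 2.1(a) with the same $\pi$. It is also required that $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, which implies Assumption 2.2.

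Let $D=\operatorname{diag}\big(\pi(1),\ldots,\pi(n)\big)$ and $R=(I-\beta P)^{-1}=\sum_{s\ge0}(\beta P)^s$, and define

$$A=\Phi'D(\alpha P-I)R\Phi,\qquad b=\Phi'DR\bar g,\qquad B=\Phi'D\Phi. \tag{2.4}$$

Under Assumption 2.1, $B$ is positive definite. We show in Lemma 4.2 that $A$ is invertible, so the system $Ar+b=0$ has the unique solution $r^*=-A^{-1}b$.

**Proposition 2.1:** Under Assumptions 2.1 and 2.2, for every $\lambda\in[0,1]$ and $\delta\ge0$, the λ-LSPE iterates (2.3) satisfy $r_t\to r^*$ with probability 1.

## 3. THE LSTD(λ) METHOD

The LSTD(λ) method uses the same sums, but solves the simulated system directly:

$$r_t=-(\delta I+A_t)^{-1}b_t. \tag{3.1}$$

Again, $r_t$ may be chosen in any way when the inverse does not exist.

**Proposition 3.1:** Under Assumption 2.1, for every $\lambda\in[0,1]$ and $\delta\ge0$, with probability 1 the matrix $\delta I+A_t$ is invertible for all sufficiently large $t$ and the LSTD(λ) iterates (3.1) satisfy $r_t\to r^*$.

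Propositions 2.1 and 3.1 contain the two main results of [NeB03], which carry the same numbers.

## 4. CONVERGENCE PROOF FOR THE λ-LSPE METHOD

The proof has two steps. We first find the limits of the averaged sums (2.1)-(2.2). We then show, deterministically, that these limits force $r_t\to r^*$.

We begin with a classical fact due to Rajchman (see Chung [Chu74], Section 5.1).

**Theorem 4.1:** (*Law of Large Numbers*) Let $\xi_0,\xi_1,\ldots$ be random variables such that $|\xi_k|\le C$ for a constant $C$, and $E[\xi_k\xi_l]=0$ for $k\ne l$. Put $S_t=\xi_0+\cdots+\xi_{t-1}$. Then $S_t/t\to0$ with probability 1.

**Proof:** Since $E[S_t^2]\le C^2t$, the series $\sum_{m\ge1}(S_{m^2}/m^2)^2$ has finite expectation. Hence $S_{m^2}/m^2\to0$ with probability 1. For $m^2\le t<(m+1)^2$, we have $|S_t|/t\le|S_{m^2}|/m^2+2C/m$. **Q.E.D.**

The next lemma handles $A_t$, $b_t$, and $B_t$ together.

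**Lemma 4.1:** Let Assumption 2.1(a) hold, and let $\beta$ be any number in $[0,1)$. Let $f$ and $h$ be real functions on states and on pairs of states, respectively, and define

$$y_0=f(i_0),\qquad y_{k+1}=\beta y_k+f(i_{k+1}).$$

Then, with probability 1,

$$\lim_{t\to\infty}\frac1{t+1}\sum_{k=0}^t y_k\,h(i_k,i_{k+1})=f'D(I-\beta P)^{-1}\bar h.$$

**Proof:** We add a telescoping term to each summand so as to make its conditional mean constant. Put $u=(I-\beta P)^{-1}\bar h$, so that the asserted limit is $c=\sum_i\pi(i)f(i)u(i)$. There is a vector $v$ such that

$$v(i)-(Pv)(i)=f(i)u(i)-c,\qquad\forall\ i. \tag{4.1}$$

Indeed, if $Px=x$, then the chain cannot leave the set of states where $x$ is largest, so $x$ is constant by irreducibility. Thus the range of $I-P$ has dimension $n-1$. Since $\pi'(I-P)=0$, this range is $\{x\mid\pi'x=0\}$, which contains the right-hand side of Eq. (4.1).

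Define

$$W_k=\big(y_k-f(i_k)\big)u(i_k)+v(i_k), \tag{4.2}$$

and note that $W_{k+1}=\beta y_ku(i_{k+1})+v(i_{k+1})$. By the Markov property, the relation $\bar h+\beta Pu=u$, and Eq. (4.1),

$$\begin{aligned}
E\big[y_kh(i_k,i_{k+1})+W_{k+1}\mid i_0,\ldots,i_k\big]&=y_k\,(\bar h+\beta Pu)(i_k)+(Pv)(i_k)\\
&=y_ku(i_k)+v(i_k)-f(i_k)u(i_k)+c\\
&=W_k+c.
\end{aligned} \tag{4.3}$$

Therefore the variable

$$\xi_k=y_kh(i_k,i_{k+1})+W_{k+1}-W_k-c$$

has mean zero given $i_0,\ldots,i_k$. These states determine $\xi_0,\ldots,\xi_{k-1}$, so $E[\xi_k\xi_l]=0$ for $l<k$. Summing over $k$ gives

$$\sum_{k=0}^t y_kh(i_k,i_{k+1})=(t+1)c+W_0-W_{t+1}+\sum_{k=0}^t\xi_k. \tag{4.4}$$

Since $|y_k|\le\max_i|f(i)|/(1-\beta)$, all the $W_k$ and $\xi_k$ are bounded by one constant. The result follows on dividing by $t+1$ and using Theorem 4.1. **Q.E.D.**

Take $f=\phi_l$ in the lemma. With $\beta=\alpha\lambda$, the variable $y_k$ is the $l$th component of $z_k$. The choice $h=g$ gives the $l$th component of $b_t$. The choice $h(i,j)=\alpha\phi_s(j)-\phi_s(i)$, for which $\bar h=(\alpha P-I)\phi_s$, gives the $(l,s)$ entry of $A_t$. With $\beta=0$ instead, the choice $h(i,j)=\phi_s(i)$ gives the $(l,s)$ entry of $B_t-\delta I$. Since $R$ commutes with $P$, we conclude that, with probability 1,

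$$\frac{A_t}{t+1}\to A,\qquad\frac{b_t}{t+1}\to b,\qquad\frac{B_t}{t+1}\to B. \tag{4.5}$$

For the deterministic step, we use the norm $\|x\|_D=\sqrt{x'Dx}$ on $\Re^n$, the norm $\|r\|=\|\Phi r\|_D=\sqrt{r'Br}$ on $\Re^K$, and the matrix norms they induce.

**Lemma 4.2:** Under Assumption 2.1, the matrix $M=I+B^{-1}A$ satisfies $\|M\|\le\alpha$. In particular, $A=B(M-I)$ is invertible.

**Proof:** By convexity of the square and the relation $\pi'P=\pi'$,

$$\|Px\|_D^2\le\sum_{i,j}\pi(i)p_{ij}x(j)^2=\|x\|_D^2,\qquad\forall\ x.$$

Hence $\|PR\|_D\le1/(1-\beta)$. Writing $I=(I-\beta P)R$, we obtain

$$BM=B+A=\Phi'D\big(I+(\alpha P-I)R\big)\Phi=(\alpha-\beta)\,\Phi'DPR\Phi.$$

For any $r$, the Cauchy-Schwarz inequality now gives

$$\|Mr\|^2=(\alpha-\beta)\,(\Phi Mr)'D\,(PR\Phi r)\le\frac{\alpha-\beta}{1-\beta}\,\|Mr\|\,\|r\|\le\alpha\,\|Mr\|\,\|r\|.$$

**Q.E.D.**

**Proof of Proposition 2.1:** Fix a trajectory for which Eq. (4.5) holds. Then $B_t$ is invertible for all large $t$, and for such $t$ the error $x_t=r_t-r^*$ satisfies

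$$x_{t+1}=(1-\gamma_t)x_t+\gamma_t(M_tx_t+e_t),$$

where

$$M_t=I+B_t^{-1}A_t\to M,\qquad e_t=B_t^{-1}(A_tr^*+b_t)\to B^{-1}(Ar^*+b)=0.$$

Let $\eta=(1-\alpha)/2$ and $\epsilon>0$. By Lemma 4.2 and Assumption 2.2, there is a time $T$ from which on $B_t$ is invertible, $\|M_t\|\le1-\eta$, $\|e_t\|\le\eta\epsilon$, and $\gamma_t\le1$. The triangle inequality gives $\|x_{t+1}\|\le(1-\eta\gamma_t)\|x_t\|+\eta\gamma_t\epsilon$, that is,

$$\|x_{t+1}\|-\epsilon\le(1-\eta\gamma_t)\big(\|x_t\|-\epsilon\big),\qquad\forall\ t\ge T.$$

The factors $1-\eta\gamma_t$ are positive, and their product tends to 0 because $\sum_t\gamma_t=\infty$. Iterating the inequality gives $\limsup_t\|x_t\|\le\epsilon$. As this holds for every $\epsilon>0$, we have $r_t\to r^*$. **Q.E.D.**

Because the trajectory is fixed in this argument, the dependence between $r_t$ and $(A_t,b_t,B_t)$ needs no attention. For the same reason, $r_0$ and the stepsizes may depend on the trajectory, provided Assumption 2.2 holds with probability 1.

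## 5. CONVERGENCE PROOF FOR THE LSTD(λ) METHOD

**Proof of Proposition 3.1:** On a trajectory for which Eq. (4.5) holds, $(\delta I+A_t)/(t+1)$ tends to $A$, which is invertible by Lemma 4.2. Hence $\delta I+A_t$ is invertible for all large $t$, and

$$r_t=-\left(\frac{\delta I+A_t}{t+1}\right)^{-1}\frac{b_t}{t+1}\to-A^{-1}b=r^*.$$

**Q.E.D.**

This completes the proof of both results of [NeB03].

### 5.1 An Extension to Off-Policy Sampling

The identity (4.4) does not depend on the boundedness of $y_k$. It therefore also applies when the trajectory is generated by $P$ but the policy to be evaluated has another transition matrix $Q=(q_{ij})$. Assume that $q_{ij}=0$ whenever $p_{ij}=0$, and put $\omega(i,j)=q_{ij}/p_{ij}$, with $0/0=0$. Off-policy LSTD(λ) uses the recursion

$$y_0=f(i_0),\qquad y_{k+1}=\beta\,\omega(i_k,i_{k+1})\,y_k+f(i_{k+1}), \tag{5.1}$$

whose solution may be unbounded. Its coefficients are the averages of Lemma 4.1 with $f=\phi_l$, and with $h(i,j)$ equal to $\alpha\omega(i,j)\phi_s(j)-\phi_s(i)$ or $\omega(i,j)g(i,j)$. Their convergence is due to Yu [Yu12]. To recover it, we replace Theorem 4.1 by the following result of Chow (see Hall and Heyde [HaH80], Theorem 2.18).

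**Theorem 5.1:** (*Martingale Law of Large Numbers*) If $\{\xi_k\}$ is a martingale difference sequence and $\sum_kE\big[|\xi_k|^a\big]/(k+1)^a<\infty$ for some $a\in(1,2]$, then $\frac1{t+1}\sum_{k=0}^t\xi_k\to0$ with probability 1.

**Proposition 5.1:** With $y_k$ defined by Eq. (5.1), Lemma 4.1 holds with the limit $f'D(I-\beta Q)^{-1}\bar h$, where $D$ and $\bar h$ are still defined in terms of $P$.

**Proof:** Put $u=(I-\beta Q)^{-1}\bar h$, and define $c$, $v$, $W_k$, and $\xi_k$ as before. Since $\sum_jp_{ij}\omega(i,j)u(j)=(Qu)(i)$, Eq. (4.3) holds with $Qu$ in place of $Pu$. Thus $\{\xi_k\}$ is a martingale difference sequence and Eq. (4.4) holds.

Let $L=\max_{i,j}\omega(i,j)$, and choose $a\in(1,2]$ so close to 1 that $\theta=\beta L^{(a-1)/a}<1$. For every $i$ we have $\sum_jp_{ij}\omega(i,j)^a\le L^{a-1}$, so Minkowski's inequality gives

$$E\big[|y_{k+1}|^a\big]^{1/a}\le\theta\,E\big[|y_k|^a\big]^{1/a}+\max_i|f(i)|.$$

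Hence $y_k$, $W_k$, and $\xi_k$ have uniformly bounded absolute moments of order $a$. By Theorem 5.1, the averages of the $\xi_k$ tend to 0 with probability 1. The series $\sum_{t\ge1}|W_t/t|^a$ has finite expectation, so $W_t/t\to0$ with probability 1 as well. Dividing Eq. (4.4) by $t+1$ gives the result. **Q.E.D.**
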